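# A Square-Root Barrier for Deriving the Abadie-Type Constraint Qualification from an Error Bound on Convex Targets with Small Faces

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a constraint $F(x)\in\Lambda$ with a closed convex target $\Lambda\subseteq\mathbb R^m$, an error bound is known to imply an Abadie-type constraint qualification and a pseudo-Jacobian multiplier rule when $F$ is calm. It is shown that calmness cannot be relaxed to $\frac12$-Hölder continuity for *any* convex body in $\mathbb R^m$, $m\geqslant3$, whose boundary contains no convex set of dimension $m-2$. No smoothness of the body is assumed. Both conclusions fail at a dense set of boundary points of Hausdorff dimension at least $m-3$. The numbers $\frac12$, $m-2$ and $m-3$ are all best possible. In contrast, for each modulus of continuity, a strictly convex planar body is constructed for which that modulus can replace calmness at every point.

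**Keywords** Constraint qualification · Error bound · Calmness · Pseudo-Jacobian · Convex surface · Hausdorff dimension

**Mathematics Subject Classification** 90C46 · 49J52 · 52A20

## 1 Introduction

In [1], Alavi Hejazi and Movahedian introduced an Abadie-type constraint qualification (ACQ) for the general optimization problem

$$\min f(x)\quad\text{subject to}\quad F(x)\in\Lambda, \tag{GOP}$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, $\Lambda\subseteq\mathbb R^m$ is closed, and $F:\mathbb R^n\to\mathbb R^m$ is only continuous. Their derivation of ACQ from the error bound constraint qualification (EBCQ) was corrected in [2, Theorem 2.1] by assuming that $F$ is calm. The related chain rules in [3, Theorem 3.4] and [4, Corollary 2.7] require $F$ to be differentiable or semidifferentiable at the reference point, and hence calm as well.

Since ACQ was designed for non-Lipschitz maps, it is natural to ask how far calmness can be weakened. A single counterexample says little about this. In applications $\Lambda$ is fixed, and it might have a more favorable shape. We prove a lower bound for every convex target with small faces, and show that it is exact.

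* Let $m\geqslant 3$, and let $\Lambda$ be closed and convex with nonempty interior. Let $U$ be a nonempty relatively open part of its boundary that contains no convex set of dimension $m-2$. Then $U$ has a subset of positive $(m-3)$-dimensional Hausdorff measure, at each point of which some $\frac12$-Hölder map satisfies EBCQ and violates both ACQ and the multiplier rule of [2, Theorem 2.3] (Theorem 2.2).
* For each modulus $\omega$ in place of calmness, there is a strictly convex body whose set of failure points has dimension at most $m-3$ if $m\geqslant3$, and is empty if $m=2$ (Theorem 2.3).
* Neither the exponent $\frac12$ nor the restriction on the faces can be improved (Theorem 2.4).

The main task is geometric: to find a tangent ray that leaves $\Lambda$ at least quadratically, at all small scales. For a smooth convex body, a point farthest from the origin provides one. More is known about typical convex bodies, which are smooth. Their curvature vanishes almost everywhere (Zamfirescu [5]), but is infinite in every direction at some point (Adiprasito [6]). For a nonsmooth body, a farthest point may be a vertex whose tangent cone absorbs the curvature. Theorem 2.3 shows that a strictly convex planar body may have no such ray at all. To our knowledge, it has not been shown before that this is impossible in higher dimensions.

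Our proof combines the minimization idea of F. Riesz's rising sun lemma with Baire's theorem and slicing. The example starts from the classical convex function with a dense set of kinks.

## 2 Main Results

Throughout, $\Lambda$ is closed and convex, so the directional differentiability of the distance function $d_\Lambda$ required in [2] is automatic. Norms are Euclidean. A convex body is a compact convex set with nonempty interior. Put $S:=F^{-1}(\Lambda)$ and let $\bar x\in S$. The contingent cone $T(\bar x;S)$ satisfies

$$d_{T(\bar x;S)}(u)=\liminf_{t\downarrow0}\frac{d_S(\bar x+tu)}t, \tag{1}$$

as does that of any closed set [1, Lemma 3.1].

We say that EBCQ holds at $\bar x$ with constant $\sigma>0$ if $d_S(x)\leqslant\sigma d_\Lambda(F(x))$ for all $x$ near $\bar x$. We say that ACQ holds with constant $\sigma$ if, for all $u\in\mathbb R^n$,

$$d_{T(\bar x;S)}(u)\leqslant\sigma\tilde d(u),\qquad \tilde d(u):=\limsup_{t\downarrow0}d_{T(F(\bar x);\Lambda)}\Big(\frac{F(\bar x+tu)-F(\bar x)}t\Big).$$

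Taking the upper limit agrees with the use of $\tilde d$ in [2]. This convention affects only our positive assertions about ACQ. In our counterexamples the limit exists, and the multiplier rule does not involve $\tilde d$.

Write $f^+$ for the upper Dini directional derivative. A closed set $\partial f(x)$ is an upper semiregular convexificator (USRC) if $f^+(x;u)\leqslant\sup_{\xi\in\partial f(x)}\langle\xi,u\rangle$ for all $u$. A closed set of matrices $\partial F(x)$ is a pseudo-Jacobian (PJ) if $\langle v,F\rangle^+(x;u)\leqslant\sup_{M\in\partial F(x)}\langle v,Mu\rangle$ for all $u,v$. The multiplier rule in question is

$$0\in\operatorname{cl\,conv}\Big\{\partial f(\bar x)+l\sigma\,\partial d_\Lambda(F(\bar x))\circ\big\{\operatorname{conv}\partial F(\bar x)\cup[(\partial F(\bar x))_\infty\setminus\{0\}]\big\}\Big\}. \tag{2}$$

Here $A\circ B:=\{M^{\top}\xi:\xi\in A,\ M\in B\}$, and the subscript $\infty$ denotes the recession cone. Whenever (2) is discussed, $\bar x$ is a local solution of GOP, $l$ is a Lipschitz constant of $f$ near $\bar x$, $\partial f(\bar x)$ is a USRC, $\partial d_\Lambda(F(\bar x))$ is a bounded USRC, and $\partial F(\cdot)$ is a PJ map that is upper semicontinuous (u.s.c.) at $\bar x$.

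A *modulus* is a continuous, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The map $F$ is *$\omega$-calm* at $\bar x$ if $\|F(x)-F(\bar x)\|\leqslant K\omega(\|x-\bar x\|)$ near $\bar x$ for some $K>0$. Ordinary calmness is the case $\omega(t)=t$.

**Definition 2.1** The *failure set* $E_\omega(\Lambda)$ consists of the points $y\in\Lambda$ for which there are $n$, $\sigma$, $\bar x$ and a continuous map $F:\mathbb R^n\to\mathbb R^m$, $\omega$-calm at $\bar x$ with $F(\bar x)=y$, such that EBCQ holds at $\bar x$ with constant $\sigma$ but ACQ with constant $\sigma$ does not.

**Definition 2.2** A point $y\in\Lambda$ is *curved* if $\liminf_{t\downarrow0}t^{-2}d_\Lambda(y+tw)>0$ for some $w\in T(y;\Lambda)$. A point $x$ is *curved* for a finite convex function $\varphi$ if, for some vector $e$,

$$\liminf_{t\downarrow0}t^{-2}\big[\varphi(x+te)-\varphi(x)-t\varphi'(x;e)\big]>0 .$$

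For convex $\varphi$, the symbol $\partial\varphi$ denotes the usual subdifferential. We write $\mathcal H^s$ for Hausdorff outer measure, so $\mathcal H^0$ is counting measure. Two classical facts will be used.

**(A)** If $\varphi:\mathbb R^n\to\mathbb R$ is convex and $1\leqslant i\leqslant n$, then the Borel set $\Delta_i:=\{x:\dim\partial\varphi(x)\geqslant i\}$ has $\sigma$-finite $\mathcal H^{n-i}$ measure [7].

**(B)** If $\pi:\mathbb R^n\to\mathbb R^k$ is Lipschitz, $k\leqslant s\leqslant n$ and $\mathcal H^s(A)=0$, then $\mathcal H^{s-k}(A\cap\pi^{-1}(b))=0$ for almost every $b\in\mathbb R^k$ [8, Theorem 7.7].

We first connect the failure set with the geometry of $\Lambda$. The following lemma only adapts the arguments of [2]. Its second part is [2, Theorem 2.3], with a short proof included for completeness. For $y\in\Lambda$, put

$$g_y(r):=\sup\{d_\Lambda(y+w):w\in T(y;\Lambda),\ \|w\|\leqslant r\}.$$

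**Lemma 2.1**

(i) *If $\liminf_{t\downarrow0}g_y(K\omega(t))/t=0$ for every $K>0$, then $y\notin E_\omega(\Lambda)$.*

(ii) *ACQ with constant $\sigma$ implies (2). In particular, EBCQ with constant $\sigma$ implies (2) whenever $F$ is $\omega$-calm at $\bar x$ and $F(\bar x)\notin E_\omega(\Lambda)$.*

*Proof* Put $y=F(\bar x)$, $T=T(y;\Lambda)$ and $v_t=F(\bar x+tu)-y$. By homogeneity, we may take $\|u\|=1$.

(i) For small $t$, the projection of $v_t$ onto $T$ has norm at most $\|v_t\|\leqslant K\omega(t)$. Thus EBCQ gives

$$d_S(\bar x+tu)\leqslant\sigma d_\Lambda(y+v_t)\leqslant\sigma d_T(v_t)+\sigma g_y(K\omega(t)).$$

Divide by $t$, let $t\downarrow0$ along a sequence on which $g_y(K\omega(t))/t\to0$, and apply (1).

(ii) The mean value theorem for PJs [1, Proposition 2.3] places $v_t/t$ in $\operatorname{cl\,conv}\{Mu:M\in\partial F(x),\ x\in[\bar x,\bar x+tu]\}$. By upper semicontinuity, the distance from $v_t/t$ to $(\operatorname{conv}\partial F(\bar x))u$ tends to zero. Hence, with $M$ ranging over $\operatorname{conv}\partial F(\bar x)$,

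$$\tilde d(u)\leqslant\sup_M d_T(Mu)\leqslant\sup_M\ \sup_{\xi\in\partial d_\Lambda(y)}\langle\xi,Mu\rangle .$$

The function $f+l\,d_S$ has a local minimum at $\bar x$, so (1) and ACQ give $f^+(\bar x;u)+l\sigma\tilde d(u)\geqslant0$. The support function of the set in (2) is therefore nonnegative, which proves (2). □

At a curved point, both conclusions fail, even with one variable and a linear objective.

**Lemma 2.2** *Let $y$ be a curved point of $\Lambda$. There is a $\frac12$-Hölder map $F:\mathbb R\to\mathbb R^m$ with $F(0)=y$ such that EBCQ holds at $0$ and ACQ fails for every constant. Moreover, $0$ solves GOP for $f(x)=-x$, and there are USRCs and a u.s.c. PJ map for which (2) fails for all $l,\sigma>0$.*

*Proof* Take $w\in T(y;\Lambda)$ and $c>0$ with $d_\Lambda(y+tw)\geqslant ct^2$ for small $t\geqslant0$, and define

$$F(x):=y+\sqrt{\max\{x,0\}}\;w .$$

By convexity $S=(-\infty,0]$, and EBCQ holds with constant $1/c$. All difference quotients of $F$ at $0$ lie in $T(y;\Lambda)$. Thus $\tilde d\equiv0$, whereas $d_{T(0;S)}(1)=1$.

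The constant map $\partial F(x):=\mathbb R_+w$ is a PJ map. Indeed, $F'(x)\in\mathbb R_+w$ for $x\neq0$. At $x=0$, the derivative $\langle v,F\rangle^+(0;u)$ is positive only if $u>0$ and $\langle v,w\rangle>0$, and then the supremum in the definition is $+\infty$. In all other cases that supremum is at least $0$.

Take $\partial f(0)=\{-1\}$, and let $\partial d_\Lambda(y)$ be the convex subdifferential. Its elements are normal to $\Lambda$ at $y$, so they satisfy $\langle\xi,w\rangle\leqslant0$. Hence the set in (2) lies in $(-\infty,-1]$. □

It remains to find curved points. The key step shows that a nonaffine convex function of two variables can avoid them only by having an arc of kinks in a single supporting plane.

**Theorem 2.1** *Let $\varphi:\mathbb R^2\to\mathbb R$ be convex and Lipschitz. Suppose that $\varphi$ is not affine on an open disc $\Omega$ and has no curved point in $\Omega$. Then there are $\Gamma\subseteq\Omega$ with $\mathcal H^1(\Gamma)>0$ and $p\in\mathbb R^2$ such that, at every $z\in\Gamma$, the function $\varphi$ is nondifferentiable and $p\in\partial\varphi(z)$.*

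*Proof* Let $L$ be a Lipschitz constant of $\varphi$. Denote the left derivative and the jump in direction $e$ by

$$D(x,e):=-\varphi'(x;-e),\qquad J(x,e):=\varphi'(x;e)-D(x,e).$$

The function $(x,e)\mapsto\varphi'(x;e)$ is u.s.c. [9, Corollary 24.5.1]. Hence $D$ is lower semicontinuous and $J$ is u.s.c. Also, $J(x,\cdot)$ is $2L$-Lipschitz, and convexity gives

$$D(x,e)\leqslant\varphi'(x;e)\leqslant D(x+te,e)\qquad(t>0). \tag{3}$$

For $x\in\Omega$ and $c>0$, we have

$$\varphi'(x+te;e)-D(x,e)\geqslant ct\ \text{ for all small }t>0\quad\Longrightarrow\quad J(x,e)>0. \tag{4}$$

Indeed, if $J(x,e)=0$, integration in $t$ shows that $x$ is curved.

*Step 1: a kink of almost minimal size.* Since $\varphi$ is not affine on $\Omega$, there are a segment $[a,a+e]\subseteq\Omega$ and $c>0$ with $D(a+e,e)-D(a,e)>c$. The lower semicontinuous function $t\mapsto D(a+te,e)-ct$ attains its minimum over $[0,1]$ at some $\tau<1$. By (3) and (4), the number $\mu:=J(a+\tau e,e)/2$ is positive.

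Let $G$ be the set of all pairs $(x,e)\in\Omega\times\mathbb R^2$ for which some $\gamma>0$ satisfies

$$D(x+te,e)-D(x,e)\geqslant\gamma+\mu t\qquad(0<t\leqslant1). \tag{5}$$

By (3), the pair just found belongs to $G$, with $\gamma=\mu$. Let $\overline G$ be the closure of $G$ in $\Omega\times\mathbb R^2$. By upper semicontinuity, every pair in $\overline G$ satisfies $\varphi'(x+te;e)-D(x,e)\geqslant\mu t$ for $0<t\leqslant1$. Thus $J>0$ on $\overline G$, by (4).

The locally compact space $\overline G$ is the union of its closed subsets $\{J\geqslant1/k\}$. Baire's theorem gives an open set $W\subseteq\Omega\times\mathbb R^2$ that meets $G$ and satisfies

$$\theta:=\inf_{G\cap W}J>0 .$$

Fix $(x_0,e_0)\in G\cap W$ with $J(x_0,e_0)<3\theta/2$. Necessarily $e_0\neq0$. Choose open discs $V$ and $C$, centered at $x_0$ and $e_0$, such that $V\times C\subseteq W$, $2L\operatorname{diam}C\leqslant\theta/4$, and

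$$\varphi'(x';e)-D(x,e)<3\theta/2\qquad(x,x'\in V,\ e\in C). \tag{6}$$

Put $\Sigma:=\{z\in V:J(z,e)\geqslant\theta\text{ for some }e\in C\}$. Then $x_0\in\Sigma$, and $J\geqslant3\theta/4$ on $\Sigma\times C$. It follows that

$$z\in\Sigma,\quad z+te\in\Sigma,\quad e\in C\quad\Longrightarrow\quad t=0. \tag{7}$$

Otherwise we may assume $t>0$. Then (3) gives $\varphi'(z+te;e)-D(z,e)\geqslant J(z,e)+J(z+te,e)\geqslant3\theta/2$, contrary to (6).

*Step 2: all nearby lines meet $\Sigma$.* We claim that there are $\rho,\delta>0$ with the following property. If $\|a-x_0\|<\delta$ and $\|e-e_0\|<\delta$, then $e\in C$, and every minimizer $\tau$ of

$$h(t):=D(a+te,e)-2\mu t\qquad\text{over }[-\rho,\rho]$$

satisfies $a+\tau e\in\Sigma$. A minimizer exists by lower semicontinuity.

Let $\gamma$ be as in (5) for $(x_0,e_0)$, and put $b:=D(x_0,e_0)$. Choose $\rho\in(0,\frac12)$ with $12\mu\rho\leqslant\gamma$ and $x_0+[-\rho,\rho]e_0\subseteq V$. By (3) and (5),

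$$\varphi'(x_0-\rho e_0;e_0)\leqslant b,\qquad D(x_0+se_0,e_0)\geqslant b+\gamma+\mu s-\mu\rho\quad(\rho\leqslant s\leqslant1+\rho).$$

By semicontinuity and compactness, we can choose $\delta$ so that all the indicated $a,e$ satisfy $e\in C$, $a+[-\rho,\rho]e\subseteq V$, and

$$D(a-\rho e,e)<b+\mu\rho,\qquad D(a+se,e)>b+\gamma+\mu s-2\mu\rho\quad(\rho\leqslant s\leqslant1+\rho). \tag{8}$$

In particular, $h(-\rho)<b+3\mu\rho<h(\rho)$, so $\tau<\rho$. Put $z:=a+\tau e$.

For $0<t\leqslant\rho-\tau$, minimality gives $D(z+te,e)-D(z,e)\geqslant2\mu t$. Hence $J(z,e)>0$ by (4). By (3), the same difference is also at least $J(z,e)$. Averaging the two bounds, we get

$$D(z+te,e)-D(z,e)\geqslant\tfrac12J(z,e)+\mu t .$$

For $\rho-\tau\leqslant t\leqslant1$, we use (8) with $s=\tau+t$, together with $D(z,e)=h(\tau)+2\mu\tau<b+3\mu\rho+2\mu\tau$. This gives

$$D(z+te,e)-D(z,e)>\gamma+\mu t-5\mu\rho-\mu\tau\geqslant\tfrac12\gamma+\mu t .$$

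Thus $(z,e)\in G\cap W$. Consequently $J(z,e)\geqslant\theta$, which proves the claim.

*Step 3: a Lipschitz arc with a Lipschitz field of subgradients.* Let $\nu$ be a unit vector orthogonal to $e_0$. For $|\zeta|<\delta$, Step 2 gives a point

$$z(\zeta)=x_0+\zeta\nu+\tau(\zeta)e_0\in\Sigma .$$

By (7), $z(0)=x_0$ and $|\tau(\zeta)-\tau(\zeta')|\leqslant|\zeta-\zeta'|/\delta$. So $z(\cdot)$ is Lipschitz and injective. Choose an open interval $I\ni0$ so small that $\Gamma:=z(I)$ has diameter less than $\delta\rho/2$. Then $\mathcal H^1(\Gamma)>0$, and $\varphi$ is nondifferentiable at every point of $\Gamma$.

Let $z\in\Gamma$ and $\|e-e_0\|<\delta$, and apply Step 2 with $a=z$. By (7), the minimizer is $\tau=0$. Hence $D(z,e)-D(z-se,e)\leqslant2\mu s$ for $0\leqslant s\leqslant\rho$, and integration gives

$$0\leqslant\varphi(z-se)-\varphi(z)+sD(z,e)\leqslant\mu s^2\qquad(0\leqslant s\leqslant\rho). \tag{9}$$

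Call $z\in\Gamma$ *simple* if $\partial\varphi(z)$ is a segment $[p,q]$. By (A), all but countably many points of $\Gamma$ are simple. At a simple point, $|\langle q-p,e\rangle|=J(z,e)>0$ on the connected set $C$. Thus one endpoint, denoted by $p(z)$, satisfies $D(z,e)=\langle p(z),e\rangle$ for all $e\in C$. Put

$$R_z(x):=\varphi(x)-\varphi(z)-\langle p(z),x-z\rangle\geqslant0 .$$

By (9), for $0<s\leqslant\rho$ we have $R_z\leqslant\mu s^2$ on the open disc with center $z-se_0$ and radius $\delta s$.

Take distinct simple points $z,z'$, and put $r:=\|z-z'\|$ and $s:=2r/\delta<\rho$. On the open disc with center $z-se_0$ and radius $r$, both $R_z$ and $R_{z'}$ take values in $[0,\mu s^2]$. Their difference is affine with gradient $p(z')-p(z)$. Therefore

$$\|p(z')-p(z)\|\leqslant\frac{\mu s^2}r=\frac{4\mu}{\delta^2}\|z'-z\| .$$

So $\zeta\mapsto p(z(\zeta))$ extends to a Lipschitz map $P:I\to\mathbb R^2$. Since $\partial\varphi$ has closed graph, $P(\zeta)\in\partial\varphi(z(\zeta))$ for all $\zeta\in I$.

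*Step 4: the field is constant.* For almost every $\zeta\in I$, the point $z:=z(\zeta)$ is simple and the derivatives $v:=z'(\zeta)$ and $q:=P'(\zeta)$ exist. Suppose that $q\neq0$ at such a $\zeta$. Choose $e\in C$ with $\langle q,e\rangle\neq0$. Then choose a small $\lambda$, with sign opposite to that of $\langle q,e\rangle$, such that

$$c:=-\lambda\langle q,e\rangle-\lambda^2\langle q,v\rangle>0 .$$

The subgradient inequality at $z(\zeta+\lambda s)$, together with $R_z\geqslant0$, gives

$$R_z(z-se)\geqslant\big\langle P(\zeta+\lambda s)-P(\zeta),\ z-se-z(\zeta+\lambda s)\big\rangle=cs^2+o(s^2)\qquad(s\downarrow0).$$

The left side equals $\varphi(z-se)-\varphi(z)-s\varphi'(z;-e)$. Thus $z$ is curved, a contradiction. Hence $P'=0$ almost everywhere, and the constant value of $P$ is the required vector $p$. □

We now obtain the lower bound by applying Theorem 2.1 to plane slices in general position.

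**Theorem 2.2** *Let $m\geqslant3$, and let $\Lambda\subseteq\mathbb R^m$ be closed and convex with nonempty interior. Let $U$ be a nonempty relatively open subset of its boundary that contains no convex set of dimension $m-2$. Then*

$$\mathcal H^{m-3}\big(\{y\in U:y\text{ is curved}\}\big)>0 .$$

*At each of these points, EBCQ implies neither ACQ nor (2) for $\frac12$-Hölder maps, whatever constants are allowed in the conclusions.*

*Proof* After a rigid motion, there are an open ball $\Omega\subseteq\mathbb R^{m-1}$ and a convex $L$-Lipschitz function $\varphi:\mathbb R^{m-1}\to\mathbb R$ with two properties. The graph of $\varphi$ over $\Omega$ lies in $U$, and $\Lambda$ coincides with $\operatorname{epi}\varphi$ in a neighborhood of this graph. By hypothesis, every convex subset of $\Omega$ on which $\varphi$ is affine has dimension at most $m-3$.

The distance from a point to $\operatorname{epi}\varphi$ is at least $(1+L^2)^{-1/2}$ times the vertical distance. Hence, if $x\in\Omega$ is curved for $\varphi$ in direction $e$, then $(x,\varphi(x))$ is curved for $\Lambda$, with $w=(e,\varphi'(x;e))$.

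Equip the Grassmannian of two-dimensional subspaces $\Pi\subseteq\mathbb R^{m-1}$ with its invariant probability measure. With $\Delta_i$ as in (A), put

$$N_\Pi:=\{z\in\Omega\cap\Delta_1:\ \varphi\text{ is affine on a segment }[z,z+v]\subseteq\Omega\text{ with }v\in\Pi\setminus\{0\}\}.$$

The function $\varphi$ is affine on $[z,z+v]$ exactly when $2\varphi(z+v/2)=\varphi(z)+\varphi(z+v)$. So the triples $(z,v,\Pi)$ that describe such segments form a $\sigma$-compact set. Projecting and intersecting with $\{z\in\Delta_1\}$, we see that $\{(z,\Pi):z\in N_\Pi\}$ is Borel.

Fix $z\in\Omega\cap(\Delta_1\setminus\Delta_2)$, and write $\partial\varphi(z)=[p_1,p_2]$. If $\varphi$ is affine on $[z,z+v]\subseteq\Omega$, then $\varphi(z+v)-\varphi(z)=\max_i\langle p_i,v\rangle$. So $z+v$ belongs to one of the two convex sets

$$A_i:=\{x\in\Omega:\varphi(x)=\varphi(z)+\langle p_i,x-z\rangle\},\qquad i=1,2 .$$

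Each subspace $\operatorname{span}(A_i-z)$ has dimension at most $m-3$, so almost every $\Pi$ meets both of them only at $0$. Thus $z\notin N_\Pi$ for almost every $\Pi$.

By (A), the measure $\mathcal H^{m-2}$ is $\sigma$-finite on $\Delta_1$ and vanishes on $\Delta_2$. Fubini's theorem therefore gives

$$\mathcal H^{m-2}(N_\Pi)=0\qquad\text{for almost every }\Pi. \tag{10}$$

The subspaces $\Pi$ for which $\varphi$ is nonaffine on some slice $\Omega\cap(b+\Pi)$ form a nonempty open set. Fix one of them that satisfies (10). Let $O$ be the nonempty open set of those $b\in\Pi^\perp$ for which $\varphi$ is nonaffine on the slice. Since $\dim\Pi^\perp=m-3$, fact (B) gives

$$\mathcal H^1\big(N_\Pi\cap(b+\Pi)\big)=0\qquad\text{for almost every }b\in O. \tag{11}$$

When $m=3$, there is a single slice, and (11) is just (10).

Every slice that satisfies (11) contains a curved point of $\varphi$. Otherwise, Theorem 2.1 applies to the restriction of $\varphi$ to $b+\Pi$ and gives a set $\Gamma\subseteq\Delta_1$ in that slice with $\mathcal H^1(\Gamma)>0$. The restriction has a common subgradient at all points of $\Gamma$, so it is affine on the segment joining any two of them. Thus $\Gamma\subseteq N_\Pi$, contrary to (11).

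Consequently, the orthogonal projection of the curved points of $U$ onto $\Pi^\perp$ covers almost all of $O$. Projections do not increase $\mathcal H^{m-3}$, which proves the first assertion. The second follows from Lemma 2.2. □

The next construction shows that the dimension $m-3$ cannot be raised, however weak the modulus is. It also shows that the barrier can be absent for strictly convex bodies in the plane.

**Theorem 2.3** *For every $m\geqslant2$ and every modulus $\omega$, there is a strictly convex body $\Lambda\subseteq\mathbb R^m$ such that $E_\omega(\Lambda)=\emptyset$ if $m=2$, and $\dim_{\mathrm H}E_\omega(\Lambda)\leqslant m-3$ if $m\geqslant3$.*

*Proof* Enumerate $\{1,\dots,m\}\times\mathbb Q$ without repetition as $(i_k,q_k)_{k\geqslant1}$, and put $\psi_k(y):=y_{i_k}-q_k$. Choose $t_k\in(0,2^{-k}]$ so small that $r_k:=k\omega(t_k)$ satisfies

$$r_k\leqslant2^{-k},\qquad 2r_k<|q_j-q_k|\quad\text{whenever }j<k\text{ and }i_j=i_k. \tag{12}$$

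Take $a_k>0$ with $a_k\leqslant t_k/(1+|q_k|)$ and $a_{k+1}\leqslant a_k/2$, and define

$$\varphi(y):=\sum_{k\geqslant1}a_k|\psi_k(y)| .$$

This function is finite, Lipschitz and coercive. It is strictly convex, because some $\psi_k$ changes sign on every nondegenerate segment.

Its directional derivatives can be computed term by term. The $j$th term contributes to $\varphi(y+w)-\varphi(y)-\varphi'(y;w)$ only if $0<|\psi_j(y)|<\|w\|$, and then it contributes at most $2a_j\|w\|$. Put

$$\eta_k(y):=\min\{|\psi_j(y)|:j<k,\ \psi_j(y)\neq0\},\qquad\min\emptyset:=+\infty .$$

Since $\sum_{j\geqslant k}a_j\leqslant2t_k$, we obtain

$$\varphi(y+w)-\varphi(y)-\varphi'(y;w)\leqslant4r_kt_k\qquad\text{whenever }\|w\|\leqslant r_k\leqslant\eta_k(y). \tag{13}$$

Let $Z:=\{y:\eta_k(y)<r_k\text{ for all large }k\}$. We claim that

$$\mathcal H^{m-2+\varepsilon}(Z)=0\qquad\text{for every }\varepsilon>0. \tag{14}$$

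For $y\in Z$, the sequence $\eta_k(y)$ is positive, nonincreasing, and tends to zero. Hence $\eta_{k+1}(y)<\eta_k(y)<r_k$ for infinitely many $k$. For each such $k$, we have $|\psi_k(y)|<r_k$, and also $|\psi_j(y)|<r_k$ for some $j<k$. By (12), $i_j\neq i_k$. So $y$ belongs to infinitely many of the sets

$$Q_k:=\bigcup_{j<k,\ i_j\neq i_k}\{|\psi_j|<r_k,\ |\psi_k|<r_k\}.$$

Within a fixed bounded set, $Q_k$ is covered by $O(k\,r_k^{2-m})$ cubes of side $2r_k$. Since $\sum_kk\,r_k^{\varepsilon}<\infty$, the claim follows.

Apply (B) to $\pi=\varphi$ and (14). Use $\varepsilon=1$ when $m=2$, and $\varepsilon=1,\frac12,\frac13,\dots$ when $m\geqslant3$. We obtain a level $c>\min\varphi$ such that $Z\cap\{\varphi=c\}$ is empty if $m=2$, and has dimension at most $m-3$ if $m\geqslant3$. The set $\Lambda:=\{\varphi\leqslant c\}$ is a strictly convex body. It remains to show that $E_\omega(\Lambda)\subseteq Z\cap\{\varphi=c\}$.

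At an interior point $y$, the function $g_y$ vanishes near $0$, so Lemma 2.1(i) applies. Now let $\varphi(y)=c$ and $y\notin Z$, and let $y^\circ$ minimize $\varphi$. For any $v$, convexity along the segment $[y^\circ,v]$ gives

$$d_\Lambda(v)\leqslant\frac{\|v-y^\circ\|}{c-\varphi(y^\circ)}\max\{\varphi(v)-c,0\}.$$

Every $w\in T(y;\Lambda)$ satisfies $\varphi'(y;w)\leqslant0$. By (13), there is therefore a constant $\kappa$ such that $g_y(r_k)\leqslant\kappa r_kt_k$ for infinitely many $k$. Given $K>0$, we have $K\omega(t_k)\leqslant r_k$ for $k\geqslant K$. Along these indices,

$$\frac{g_y(K\omega(t_k))}{t_k}\leqslant\kappa r_k\to0 .$$

Lemma 2.1(i) gives $y\notin E_\omega(\Lambda)$. □

For example, let $\omega(t)=1/\log(1/t)$ near $0$. We obtain one strictly convex planar body for which EBCQ implies ACQ and (2) at every point, for Hölder maps of every positive exponent. By Theorem 2.2, no strictly convex body in a higher dimension has this property.

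The last theorem collects the sharpness statements.

**Theorem 2.4** *Let $m\geqslant3$ and let $\omega$ be a modulus. Let $\mathcal K$ be the class of convex bodies in $\mathbb R^m$ whose boundaries contain no convex set of dimension $m-2$.*

(i) *If $\liminf_{t\downarrow0}\omega(t)/\sqrt t>0$, then $E_\omega(\Lambda)$ is dense in the boundary of every $\Lambda\in\mathcal K$, and*

$$\min_{\Lambda\in\mathcal K}\ \dim_{\mathrm H}E_\omega(\Lambda)=m-3 .$$

(ii) *If $\liminf_{t\downarrow0}\omega(t)/\sqrt t=0$, then $E_\omega(\Lambda)=\emptyset$ for the unit ball $\Lambda\in\mathcal K$.*

(iii) *There is a closed convex set $\Lambda\neq\mathbb R^m$ with nonempty interior and $E_\omega(\Lambda)=\emptyset$, whose boundary contains no convex set of dimension $m-1$.*

*Proof* (i) Under this assumption, every $\frac12$-Hölder map is $\omega$-calm. Density and the lower bound follow from Theorem 2.2. The body of Theorem 2.3 belongs to $\mathcal K$ and attains the bound.

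(ii) If $\|y\|=1$, $\langle y,w\rangle\leqslant0$ and $\|w\|\leqslant r$, then $\|y+w\|\leqslant1+r^2/2$. Thus $g_y(r)\leqslant r^2/2$ at boundary points, while $g_y$ vanishes near $0$ at interior points. Lemma 2.1(i) applies.

(iii) Take $\Lambda=\Lambda_2\times\mathbb R^{m-2}$, where $\Lambda_2$ is the planar body of Theorem 2.3. By strict convexity of $\Lambda_2$, every convex subset of the boundary lies in a set $\{y\}\times\mathbb R^{m-2}$. Both EBCQ and ACQ involve only the first two components of $F$, so $E_\omega(\Lambda)=\emptyset$. □

## 3 Conclusion

For convex bodies in $\mathbb R^m$, $m\geqslant3$, whose boundaries contain no convex set of dimension $m-2$, the calmness assumption of [2, Theorem 2.1] cannot be relaxed to $\frac12$-Hölder continuity. Both ACQ and the multiplier rule then fail at a dense set of boundary points, and the least possible Hausdorff dimension of the failure set is exactly $m-3$. The ball shows that the exponent is optimal. Strictly convex planar bodies, and cylinders over them, show that the restrictions on the dimension and on the faces are needed.

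## References

1. Alavi Hejazi, M., Movahedian, N.: A new Abadie-type constraint qualification for general optimization problems. J. Optim. Theory Appl. **186**, 86–101 (2020)
2. Alavi Hejazi, M., Movahedian, N.: Correction to: A new Abadie-type constraint qualification for general optimization problems. J. Optim. Theory Appl. **199**, 856–861 (2023)
3. Mohammadi, A., Mordukhovich, B.S., Sarabi, M.E.: Variational analysis of composite models with applications to continuous optimization. arXiv:1905.08837 (2019)
4. Mohammadi, A.: Penalty methods to compute stationary solutions in constrained optimization problems. arXiv:2206.04020 (2022)
5. Zamfirescu, T.: The curvature of most convex surfaces vanishes almost everywhere. Math. Z. **174**, 135–139 (1980)
6. Adiprasito, K.: Infinite curvature on typical convex surfaces. arXiv:1011.4652 (2010)
7. Anderson, R.D., Klee, V.L.: Convex functions and upper semi-continuous collections. Duke Math. J. **19**, 349–357 (1952)
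8. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge (1995)
9. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
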